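# THE SPEED LIMIT OF PARALLEL STOCHASTIC APPROXIMATION IN HIGH DIMENSION: A MULTIRATE PIPE LINE APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least real time in which $P$ processors can find the root of a noisy function with root mean square error $\varepsilon$ is studied. A measurement takes $r$ units of time, and combining two values takes one unit. The function is strongly monotone and Lipschitz, the errors are independent and sub-exponential, the timetable is fixed in advance, and the worst case is taken over all dimensions. For smooth strongly convex minimization, the optimal time is shown to be asymptotic, uniformly in $P$, to a statistical term of order $1/(P\varepsilon^2)$ plus a serial term of order $\log^2(1/\varepsilon)$. Both constants are found. For functions differentiable at the root with a prescribed regular modulus, the serial term is given by an integral of the modulus. Its order is $\log(1/\varepsilon)$ for Hölder moduli. For all other such moduli the order is larger, and the exact constant is obtained. The algorithm for these classes is a pipe line that works with many delays at once.

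## 1. Introduction

This paper asks how fast stochastic approximation can be made by adding processors, when the time spent on combining their results is counted. Matching upper and lower estimates are proved for every number of processors.

The Robbins–Monro method [1] seeks the root $\theta$ of $f:\mathbb R^d\to\mathbb R^d$ from measurements $Y=f(x)+\xi$. Zhu and Yin [2] proposed to judge it in real time, charging $r$ units for a measurement and one unit for an addition. They arranged $r+1$ processors in a pipe line that executes

$$X_{n+1}=X_n+a_{n-r}Y_{n-r},$$

and obtained a speedup of $r+1$. Their rate analysis rests on the expansion

$$f(x)=F(x-\theta)+O(|x-\theta|^{1+\gamma}),\qquad \gamma>0. \tag{1.1}$$

They also expected that communication would be no obstacle to the use of many processors.

Some obstacle must exist. Accuracy $\varepsilon$ calls for about $\varepsilon^{-2}$ measurements, and adding them takes about $2\log_2(1/\varepsilon)$ units. A minibatch method pays such a price at each of its roughly $\log(1/\varepsilon)$ steps. The question is whether a pipe line can overlap these waits.

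The answer depends on the smoothness of $f$ at the root. Let $-f$ be $\mu$-strongly monotone and $L$-Lipschitz, and let the errors be independent and sub-exponential, with variance at most $\sigma^2$. Let $T(\varepsilon,P)$ be the optimal worst case time of procedures with a fixed timetable, the dimension being unrestricted. When $f$ is a gradient, we prove that

$$T(\varepsilon,P)\sim\frac{(r+1)\sigma^2}{\mu^2P\varepsilon^2}+\frac{\log_2^2(1/\varepsilon)}{-\log_2(1-\sqrt{\mu/L})} \tag{1.2}$$

as $\varepsilon\to0$, uniformly in $P$. Thus the waits cannot be overlapped, either with one another or with the collection of the bulk of the data. Under (1.1), in contrast, a new pipe line reduces the serial term to order $\log(1/\varepsilon)$. Up to a constant, a nonlinear root is then found as quickly as an average. Theorem 2.1 covers both cases and the moduli between them.

Delayed and minibatch gradient methods were shown to give linear speedup for moderate numbers of processors in [3, 4]. Lower bounds in terms of the depth and size of a computation were given in [5]. The complexity of intermittent communication was determined in [6], and that of networks with given communication times in [7]. Both results hold up to logarithmic factors in the number of processors. Since a sum over $P$ processors costs only $\log_2P$, such factors are as large as the effect studied here. Without noise, the optimal contraction factor $1-\sqrt{\mu/L}$ is due to Van Scoy, Freeman and Lynch [8] and to Drori and Taylor [9]. To our knowledge, neither (1.2) nor the dependence of the optimal time on the modulus has appeared in the literature.

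Several known ideas enter the proofs. Overlapping sums with other work is the principle of pipelined Krylov methods [10]. Telescoping estimates are used in variance reduction [11, 12], and difference quotients for the slope go back to Venter [13]. The lower estimate uses chains of hidden directions [14, 5], which the noise reveals only rarely [15, 6]. Here each link of the chain is split into many pieces, a fixed fraction of which must be brought together in one place.

Section 2 gives the model and the main theorem. The algorithms are analyzed in Section 3, and the lower estimate is proved in Section 4. Section 5 treats speedup and efficiency, and an appendix contains two deferred arguments. Logarithms are to base 2, and $\|Z\|_p=(E|Z|^p)^{1/p}$. The letter $K$ denotes constants that may depend on the fixed parameters and on a tolerance $\eta$, but never on $\varepsilon$, $P$, $d$ or the particular problem.

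## 2. The Real Time Law

Fix an integer $r\ge1$ and numbers $0<\mu<L$, $\sigma>0$, $H>0$. Let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing and unbounded, with $\varphi(s)/s$ nonincreasing. Such a function is continuous.

A measurement at $x$ returns $Y=\Phi(x,\zeta)=f(x)+\xi$. Here $\Phi$ is Borel, and $\zeta$ is drawn independently, from the same law, for each measurement. We use the following conditions.

(A1) For all $x,y$, $\langle f(x)-f(y),x-y\rangle\le-\mu|x-y|^2$ and $|f(x)-f(y)|\le L|x-y|$. The root satisfies $|\theta|\le1$.

(A2) For each $x$, $E\xi=0$, $\|\xi\|_2\le\sigma$, and $\|\xi\|_p\le p\sigma$ for all $p\ge2$.

(A3) There is a matrix $F$ such that, for $s\ge1$ and $|x-\theta|\le2^{-s}$,
$$|f(x)-F(x-\theta)|\le H2^{-\varphi(s)}|x-\theta|.$$

(A4) $f=-\nabla V$ for some function $V$.

Let $\mathcal C_\varphi$ be the class of problems satisfying (A1)–(A3). The choice $\varphi(s)=\gamma s$ gives (1.1). Let $\mathcal G$ be the class satisfying (A1), (A2) and (A4), which is smooth strongly convex minimization. A procedure knows the parameters of the class, but it does not know $F$.

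A *procedure* computes values, which are finite lists of vectors. At time 0 it has the value 0 and an independent random seed. There are two operations, and each occupies one processor.

* An *addition* lasts one unit. It reads at most two available values and produces any Borel function of them.
* A *measurement* lasts $r$ units. It reads one available value, which specifies the point $x$. It is followed at once, on the same processor, by an addition. One input of that addition consists of the value read together with $Y$.

A value may be read by any number of processors. The timetable, that is, the starting times and inputs of the operations, is fixed in advance. The pipe line of [2] is of this form. The lower estimate allows arbitrary additions and arbitrarily long values. Our algorithms need only lists of two vectors, linear combinations, and scaling by norms.

Let $T(\varepsilon,P)$ be the least $t$ with the following property. In every dimension $d$, some procedure on $P$ processors produces by time $t$ an output $X$ such that $\|X-\theta\|_2\le\varepsilon$ for all problems of the class.

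For the class $\mathcal G$, we agree that $\varphi$ stands for the constant $a_*=-\log(1-\sqrt{\mu/L})$. For either class, put

$$k=\log\frac1\varepsilon,\qquad W=\frac{(r+1)\sigma^2}{\mu^2\varepsilon^2},\qquad \psi(s)=\frac{s}{\varphi(s)},\qquad D=2\int_1^k\psi(s)\,ds. \tag{2.1}$$

The function $\psi$ is nondecreasing. We set $\psi(s)=\psi(1)$ for $s<1$.

**Theorem 2.1.** *Consider $\mathcal C_\varphi$ or $\mathcal G$. For each $\eta>0$ there are $K$ and $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $P\ge1$,*

$$(1-\eta)\Big(\frac WP+D\Big)\le T(\varepsilon,P)\le(1+\eta)\Big(\frac WP+D\Big)+Kk. \tag{2.2}$$

*In particular, $T(\varepsilon,P)\sim W/P+D$ uniformly in $P$ for $\mathcal G$, and for $\mathcal C_\varphi$ whenever $\varphi(s)=o(s)$. In the remaining case, $\varphi(s)\ge\gamma s$ for some $\gamma>0$, and $T(\varepsilon,P)$ is of exact order $W/P+k$.*

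The last two assertions follow from (2.2), because $D/k\to2\lim_{s\to\infty}\psi(s)$. Some examples are listed below.

| Class | Relative remainder at distance $h$ | Asymptotic value of $D$ |
|---|---|---|
| $\mathcal G$ | bounded | $k^2/a_*$ |
| $\varphi(s)=\beta\log(1+s)$ | $(\log 1/h)^{-\beta}$ | $k^2/(\beta\log k)$ |
| $\varphi(s)=s^\beta$, $0<\beta<1$ | $2^{-(\log 1/h)^\beta}$ | $2k^{2-\beta}/(2-\beta)$ |
| $\varphi(s)=\gamma s$ | $h^\gamma$ | $2k/\gamma$ |

In the proofs, $\eta$ is small and $\varepsilon$ is small in terms of $\eta$. Since $\eta$ is arbitrary, it suffices to obtain factors $1\pm O(\eta)$.

## 3. A Multirate Algorithm

We prove the upper estimate in this section. Treat a measurement and the addition after it as one task. The *work* of a procedure is the total duration of its tasks. Its *span* is the duration of the longest sequence of tasks in which each needs the preceding one. By greedy scheduling [16, 17], the tasks can be completed on $P$ processors in time at most

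$$\text{work}/P+\text{span}. \tag{3.1}$$

Hence one procedure will serve for all $P$.

Write $\bar Y_N(x)$ for the mean of $N$ fresh measurements at $x$. To form it, use $\lceil\eta N\rceil$ groups of at most $\lceil1/\eta\rceil$ measurements. Keep a running sum in each group, and add these sums along a binary tree. The work is at most $(r+1+\eta)N$, and the span is at most $\log N+K$.

For independent random signs, the Khintchine–Kahane inequality states that $\|\sum\pm v_i\|_p\le\sqrt p\,(\sum|v_i|^2)^{1/2}$. With symmetrization, Minkowski's inequality and (A2), it gives

$$\|\bar Y_N(x)-f(x)\|_p\le2\sigma p^{3/2}N^{-1/2},\qquad p\ge2. \tag{3.2}$$

The main step is to come within a constant multiple of $\varepsilon$ quickly and cheaply.

**Lemma 3.1.** *For either class, there is a procedure with work at most $\eta\varepsilon^{-2}$ and span at most $(1+\eta)D+Kk$, whose output satisfies $\|Z-\theta\|_2\le K\varepsilon$. For $\mathcal C_\varphi$, one also has $\|Z-\theta\|_4\le K\varepsilon$.*

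For $\mathcal G$, the method of [8] with growing batches suffices; see the appendix. For $\mathcal C_\varphi$, an accurate measurement is necessarily old when its sum is ready. We carry it forward to the current iterate by difference quotients. Recent increments are small, so they need little relative accuracy and can be handled quickly. Older increments need more accuracy, but they have been known for longer.

*Proof for $\mathcal C_\varphi$.* **The algorithm.** Put $\lambda=\mu/L^2$ and $q=(1-\mu^2/L^2)^{1/2}$. By (A1), the map $x\mapsto x+\lambda f(x)$ is $q$-Lipschitz. Its derivative $A=\mathrm{Id}+\lambda F$ at $\theta$ therefore has norm at most $q$. Let $\rho=2^{-a}=(1+q)/2$. Define $\delta_i=c\,2^{-(1+\eta)ai}$ for $i\ge0$, where $c>0$ is so small that

$$q+c+\frac2\rho\sum_{i\ge0}\delta_i\rho^{-i}\le\rho. \tag{3.3}$$

Let $w_i$ be the least $w\ge1$ with $6\lambda H2^{-\varphi(w)}\le\delta_i$, and put $h_i=2^{-w_i-1}$. For a point $z$ and a vector $\Delta\ne0$, define

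$$\hat A_i(z,\Delta)=\Delta+\frac{\lambda|\Delta|}{h_i}\Big[\bar Y_N\Big(z+h_i\frac{\Delta}{|\Delta|}\Big)-\bar Y_N(z)\Big],\qquad N=\Big\lceil\frac{64\lambda^2\sigma^2p^3}{h_i^2\delta_i^2}\Big\rceil,$$

and let $\hat A_i(z,0)=0$. Suppose $|z-\theta|\le h_i$. Then (A3) bounds the bias by $3\lambda H2^{-\varphi(w_i)}|\Delta|\le\delta_i|\Delta|/2$. By (3.2), the noise has $L^p$ norm at most $\delta_i|\Delta|/2$. Thus

$$\|\hat A_i(z,\Delta)-A\Delta\|_p\le\delta_i|\Delta|\qquad\text{if }|z-\theta|\le h_i. \tag{3.4}$$

Let $n_*=\lfloor(k-M)/a\rfloor$, where the constant $M\ge0$ is chosen below. Put $p_n=6k/(\eta an)$ for $1\le n\le n_*$. These exponents decrease, and all are at least 6. Let $I=I(n)$ be the largest $i\ge0$ such that

$$w_i+1+2ai\le(1-\eta)an, \tag{3.5}$$

with $I=0$ if there is none. Starting from $X_0=0$, compute for $n<n_*$

$$X_{n+1}=X_{n-I}+\lambda\bar Y_{N_n}(X_{n-I})+\sum_{i=0}^{I-1}\hat A_i(X_{n-i},X_{n-i}-X_{n-i-1}). \tag{3.6}$$

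In this step $p=p_{n+1}$ and $N_n=\lceil4\lambda^2\sigma^2p^3/(c\rho^n)^2\rceil$. All batches are fresh. Each term may be started as soon as its own arguments are available. The terms are added from the oldest to the newest. The output $Z$ is the projection of $X_{n_*}$ onto the unit ball.

**The error.** Let $E_n$ be the event that $|X_l-\theta|\le\rho^{(1-\eta)l}$ for all $l\le n$. The event $E_0$ is certain. We claim that

$$\|(X_n-\theta)1_{E_{n-1}}\|_{p_n}\le\rho^n,\qquad 1\le n\le n_*. \tag{3.7}$$

Assume this up to $n$, and take $p=p_{n+1}$. Since the exponents decrease, $\|(X_l-\theta)1_{E_l}\|_p\le\rho^l$ for $0\le l\le n$. The noise in $\lambda\bar Y_{N_n}$ has $L^p$ norm at most $c\rho^n$. If $I=0$, the claim for $n+1$ follows from $q+c\le\rho$.

Let $I\ge1$. Then (3.5) holds for all $i\le I$, so $|X_{n-i}-\theta|\le h_i$ on $E_{n-i}$. The linear parts of (3.6) telescope:

$$A(X_{n-I}-\theta)+\sum_{i<I}A(X_{n-i}-X_{n-i-1})=A(X_n-\theta).$$

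On $E_n$, the nonlinear remainder at $X_{n-I}$ is at most $\delta_I|X_{n-I}-\theta|$. Apply (3.4) conditionally on $X_0,\dots,X_{n-i}$, and use $E_n\subset E_{n-i}$. The error of the $i$th quotient, restricted to $E_n$, then has $L^p$ norm at most $2\delta_i\rho^{n-i-1}$. Consequently,

$$\|(X_{n+1}-\theta)1_{E_n}\|_p\le\rho^n\Big(q+c+\frac2\rho\sum_{i\le I}\delta_i\rho^{-i}\Big)\le\rho^{n+1},$$

which proves (3.7).

By Markov's inequality, $\Pr(E_{n-1}\setminus E_n)\le\rho^{\eta np_n}=\varepsilon^6$. Hence $E|Z-\theta|^4\le\rho^{4n_*}+16n_*\varepsilon^6$. It follows that $\|Z-\theta\|_4\le2^{M+2}\varepsilon$ for small $\varepsilon$.

**The work.** By (3.5), $(h_i\delta_i)^{-1}\le c^{-1}2^{(1-\eta)an}$ for $i<I$. Also $I\le n$. Step $n$ therefore costs at most

$$Kp_{n+1}^3\big(4^{an}+n4^{(1-\eta)an}\big)\le Kp_{n+1}^34^{an}.$$

For small $\varepsilon$, we have $p_n\le12n_*/(\eta n)\le(12/\eta)(1+n_*-n)$. The total work is thus at most $K4^{an_*}\le K4^{-M}\varepsilon^{-2}$, with $K$ independent of $M$. Choose $M$ so that $K4^{-M}\le\eta$.

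**The span.** Let $t_n$ be the time at which $X_n$ is available when processors are unlimited. This sequence is nondecreasing. In (3.6), the $i$th quotient passes through $i+1$ final additions. The batch sizes then give

$$t_{n+1}\le3\log p_{n+1}+\max\Big\{t_{n-I}+2an+K(I+1),\ \max_{i<I}\big[t_{n-i}+2w_i+K(i+1)\big]\Big\}. \tag{3.8}$$

We shall use the implication

$$w\le\min(w_i,s)\quad\Longrightarrow\quad w\le(1+2\eta)\,ai\,\psi(s)+K. \tag{3.9}$$

For all large $i$, continuity gives $\varphi(w_i)=(1+\eta)ai+\log(6\lambda H/c)\le(1+2\eta)ai$. If also $w\ge1$, then (3.9) follows from $w=\varphi(w)\psi(w)$. In the other cases $w$ is bounded by a constant.

For $i<I$, apply (3.9) with $w=w_i$ and $s=a(n-i)$. For the first entry in (3.8), take $w=(1-\eta)an-2a(I+1)-1$ and $s=a(n-I)$. Since $I+1$ violates (3.5), we have $w<w_{I+1}$, and (3.9) applies with index $I+1$. Put $\beta=(1+2\eta)/(1-\eta)$. Each entry of the maximum in (3.8) is now bounded, for its own $i\le I$, by

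$$t_{n-i}+2\beta a(i+1)\psi(a(n-i))+K(i+1)\le t_{n-i}+2\beta\int_{a(n-i)}^{a(n+1)}\psi(s)\,ds+K(i+1).$$

By induction,

$$t_{n_*}\le2\beta\int_0^{an_*}\psi(s)\,ds+Kn_*+3\sum_{n\le n_*}\log p_n.$$

The last sum is at most $Kn_*$, because $\prod_{n\le n_*}(n_*/n)\le e^{n_*}$. The span is therefore at most $\beta D+Kk$. ∎

*Proof of the upper estimate in Theorem* 2.1. Choose $j_0$ with $\prod_{j\ge j_0}(1+L^2/(\mu j)^2)\le1+\eta$. Let $Z_{j_0}$ be the output of Lemma 3.1, and run

$$Z_j=Z_{j-1}+\frac1{\mu j}\bar Y_B(Z_{j-1}),\qquad j_0<j\le J.$$

With $v_j=E|Z_j-\theta|^2$, conditions (A1) and (A2) yield

$$j^2v_j\le\Big((j-1)^2+\frac{L^2}{\mu^2}\Big)v_{j-1}+\frac{\sigma^2}{\mu^2B},\qquad\text{so}\qquad v_J\le(1+\eta)\Big(\frac{j_0^2v_{j_0}}{J^2}+\frac{\sigma^2}{\mu^2BJ}\Big).$$

Since $v_{j_0}\le K\varepsilon^2$, a constant $J$ makes $j_0^2v_{j_0}/J^2\le\eta\varepsilon^2$. Let $B$ be the least integer with $\sigma^2/(\mu^2BJ)\le(1-2\eta)\varepsilon^2$. Then $v_J\le\varepsilon^2$. These steps have work at most $(1+O(\eta))W$ and span at most $Kk$. Lemma 3.1 and (3.1) complete the proof. ∎

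## 4. A Lower Estimate

We now show that the two terms of (2.2) must be paid one after the other. The *ancestors* of a value are the operations from which it is computed, directly or indirectly. Each operation has at most two inputs and lasts at least one unit. By induction, for integers $s\le t$,

$$\text{a value available at time }t\text{ has fewer than }2^{t-s}\text{ ancestors started at or after time }s. \tag{4.1}$$

Let $b_1,\dots,b_J$ be positive integers and $b_{J+1}=1$. Write $\mathbb R^d$ as an orthogonal sum of copies of $\mathbb R^m$, one for each pair $(j,i)$ with $i\le b_j$. In each copy choose a vector $u_{ji}$, of unit length if $j\le J$. The vectors with first index $j$ form *link* $j$. We consider functions

$$f(x)=-\nu x+\sum_{j=1}^{J+1}\sum_{i=1}^{b_j}y_{ji}u_{ji}, \tag{4.2}$$

where $\nu$ and the $y_{ji}$ are fixed Borel functions of $|x|$ and of the inner products of $x$ with the chosen vectors. These functions do not depend on $m$. Write $u_*=u_{J+1,1}$, $y_*=y_{J+1,1}$ and $\alpha=\varepsilon/\eta$.

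We call (4.2) a *chain with fraction* $\vartheta\in(0,1)$ if the following hold.

(B1) Whenever $|u_*|\le1$, the function $f$ satisfies the conditions imposed on it by the class, and the component of $\theta$ in the last copy is $\alpha u_*$.

(B2) Everywhere, $|y_*|\le(1+\eta)\mu\alpha$ and $\sum_{j\le J}b_j^2\max_iy_{ji}^2\le\eta^2\sigma^2$.

(B3) There is $\delta>0$, independent of $m$, with this property for each $j\le J$. Suppose that $|\langle u,x\rangle|\le\delta|x|$ for at least $(1-\vartheta)b_j$ vectors $u$ of link $j$, and for all vectors of later links. Then the coefficients of all later links vanish at $x$.

**Lemma 4.1.** *If the class admits a chain with fraction $\vartheta$, and $\vartheta b_j\ge1$ for $j\le J$, then*

$$T(\varepsilon,P)\ge(1-6\eta)\frac WP+\sum_{j=1}^J\lfloor\log(\vartheta b_j)\rfloor+2k-K. \tag{4.3}$$

*Proof.* Let a measurement return

$$Y=-\nu x+\sum_{j\le J}b_jy_{j\iota_j}u_{j\iota_j}+y_*u_*+\zeta_*. \tag{4.4}$$

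Here $\iota_j$ is uniform on $\{1,\dots,b_j\}$. The vector $\zeta_*$ is centered Gaussian in the last copy, with covariance $(\sigma_*^2/m)\mathrm{Id}$ and $\sigma_*=(1-\eta)\sigma$. All these variables are independent. Then $EY=f(x)$. By (B2), $\|\xi\|_2\le\sigma$ and $\|\xi\|_p\le2\eta\sigma+\sqrt p\,\sigma_*\le p\sigma$. So (A2) holds.

Draw the $u_{ji}$, $j\le J$, independently and uniformly from their unit spheres. Independently, let $u_*$ be centered Gaussian with covariance $\mathrm{Id}/(2m)$. Then $\Pr(|u_*|\le1)\to1$ as $m\to\infty$.

Put $T=T(\varepsilon,P)$, and take a procedure that achieves accuracy $\varepsilon$ by time $T$ in this dimension. Discard the operations that are not ancestors of the output. Fewer than $2^T$ remain, whatever $m$ is.

Set $t_0=0$ and $t_j=t_{j-1}+\lfloor\log(\vartheta b_j)\rfloor$. Define a *censored run* with the same random variables. In it, a measurement started before $t_{j-1}$ omits the term of link $j$ from (4.4), for each $j\le J+1$. Say that a measurement *displays* the vectors $u_{j\iota_j}$, or $u_*$, whose terms it retains.

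Condition on all the indices $\iota_j$. This fixes which vectors each measurement displays. Consider a measurement point $x$ in the censored run, and a vector $u$ displayed by none of its ancestors. Given all the other random variables, $x$ depends on $u$ only through successive inner products with the points measured by those ancestors. Rotation invariance then gives

$$\Pr\big(|\langle u,x\rangle|>\delta|x|\big)\le\frac{2^T}{m\delta^2}; \tag{4.5}$$

the details are in the appendix. By a union bound, with probability tending to one as $m\to\infty$, none of these events occurs.

Suppose none occurs, and consider a measurement started at a time in $[t_{j-1},t_j)$. The ancestors of its point display no vector of a link later than $j$. By (4.1), they display fewer than $\vartheta b_j$ vectors of link $j$. By (B3), all terms omitted from this measurement are zero. Measurements started at or after $t_J$ omit nothing. By induction on time, the censored and actual runs coincide.

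Project the censored output onto the unit ball, and let $X_*$ be its component in the last copy. Projection does not increase the distance to a root in that ball. Thus (B1) and the preceding paragraph imply

$$E|X_*-\alpha u_*|^2\le\varepsilon^2+o(1),\qquad m\to\infty. \tag{4.6}$$

We next bound this error from below. Put $N_0=\sigma^2/(\mu\varepsilon)^2$ and $\tau=\lfloor\log(\eta N_0)\rfloor\ge2k-K$. By (4.1), fewer than $\eta N_0$ measurements start at or after $T-\tau$. A measurement started in $[t_J,T-\tau)$ occupies a processor for $r+1$ units within $[t_J,T-\tau+r]$. So the number of measurements displaying $u_*$ is at most

$$\bar N=\eta N_0+\frac{P\,(T-\tau+r-t_J)^+}{r+1}.$$

Reveal the seed, the indices and all vectors other than $u_*$. For each measurement in turn, reveal $\langle u_*,x\rangle$ and then its censored answer. The first of these determines $y_*$. Hence $u_*$ is observed only through successively chosen linear functionals, either exactly or with Gaussian noise.

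The conditional law of $u_*$ is therefore Gaussian. On the subspace of the last copy orthogonal to all measurement points, its covariance is $(2m+m\sum y_*^2/\sigma_*^2)^{-1}\mathrm{Id}$. The sum runs over the measurements displaying $u_*$. That subspace has dimension at least $m-2^T$, so

$$E|X_*-\alpha u_*|^2\ge\frac{\alpha^2(1-2^T/m)}{2+\bar N(1+\eta)^2\mu^2\alpha^2/\sigma_*^2}.$$

Compare this with (4.6) and let $m\to\infty$. We obtain

$$\bar N\ge(1-2\eta^2)\Big(\frac{1-\eta}{1+\eta}\Big)^2N_0\ge(1-5\eta)N_0,$$

which gives (4.3). ∎

It remains to construct chains. Take $\eta$ so small that $(1+2\eta)\mu\le L$. Put $\mu'=(1+\eta)\mu$, and choose $c_0\ge1$ with $4\mu'2^{-c_0}\le\min(H,\eta\mu)$. Define

$$\Gamma(s)=\varphi(s+2)+c_0\ \text{ for }\mathcal C_\varphi,\qquad\qquad\Gamma(s)=(1+\eta)a_*\ \text{ for }\mathcal G.$$

Let $s_*$ be a large constant. The map $s\mapsto s+\Gamma(s)$ is continuous and increasing. Working backwards from $\log(1/\alpha)$, we obtain numbers $s_1,\dots,s_{J+1}$ with

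$$s_*\le s_1<s_*+\Gamma(s_*),\qquad s_{j+1}=s_j+\Gamma(s_j),\qquad s_{J+1}=\log(1/\alpha).$$

Put $\alpha_j=2^{-s_j}$, and let $b_j=\lceil4^{(1-\eta)s_j}\rceil$ for $j\le J$. Define

$$\bar u_j=b_j^{-1/2}\sum_iu_{ji},\qquad\theta=\sum_{j=1}^{J+1}\alpha_j\bar u_j.$$

**Lemma 4.2.** *If $s_*$ is large enough, each class admits a chain with these $b_j$ and with root $\theta$. Its fraction $\vartheta$ does not depend on $\varepsilon$ or $s_*$.*

*Proof.* The gaps $s_{j+1}-s_j$ are bounded below. Hence $\sum_j\alpha_j^2$ and $\sum_{j\le J}\alpha_j^2b_j$ tend to zero as $s_*\to\infty$, uniformly in $\varepsilon$. In particular, $|\theta|\le1$ when $|u_*|\le1$. Both constructions will have $|y_{ji}|\le K\alpha_jb_j^{-1/2}$, with $K$ independent of $s_*$. This gives the second part of (B2).

**The class $\mathcal C_\varphi$.** Let $\bar x$ be the projection of $x$ onto the unit ball. For $1\le j\le J$, put

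$$Q_j(x)=\Big(\sum_i\big(\langle u_{ji},\bar x\rangle-\alpha_jb_j^{-1/2}\big)^2\Big)^{1/2},\qquad g_j=\min\big\{1,(2-4Q_j/\alpha_j)^+\big\}.$$

With $g_0=1$, define

$$f(x)=-\mu'x+\mu'\sum_{j=1}^{J+1}\alpha_jg_{j-1}(x)\bar u_j=-\mu'(x-\theta)+e(x),$$

where $e(x)=\mu'\sum_{j=1}^J\alpha_{j+1}(g_j(x)-1)\bar u_{j+1}$. The coefficient bounds are immediate.

Suppose $|u_*|\le1$. Then $Q_j(\theta)=0$, so $f(\theta)=0$. Bessel's inequality gives $\sum_j|Q_j(x)-Q_j(x')|^2\le|x-x'|^2$. Thus $e$ has Lipschitz constant at most $4\mu'\max_j\alpha_{j+1}/\alpha_j\le\eta\mu$, and (A1) follows.

If $|x-\theta|\le2^{-s}$, then $g_j(x)=1$ unless $s<s_j+2$. For the latter indices, $\alpha_{j+1}/\alpha_j\le2^{-\varphi(s)-c_0}$. Therefore $|e(x)|\le H2^{-\varphi(s)}|x-\theta|$. This is (A3) with $F=-\mu'\mathrm{Id}$, so (B1) holds.

Take $\vartheta=1/2$ and $\delta=\min_j\alpha_j/(4\sqrt{b_j})$. Under the hypothesis of (B3), $Q_l^2\ge\frac12(\frac34\alpha_l)^2>\alpha_l^2/4$ for $j\le l\le J$. All these $g_l$ vanish, which proves (B3).

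**The class $\mathcal G$.** Now $\alpha_{j+1}=q\alpha_j$, where $q=2^{-(1+\eta)a_*}<1-\sqrt{\mu/L}$. Choose $0<\ell<L-\mu$ and $0<\vartheta<1/2$ such that

$$(1-\vartheta)(\ell+\mu)(1-q)^2>\mu. \tag{4.7}$$

Put $\ell'=L-\mu-\ell$, and write

$$S_j=b_j^{-1/2}\sum_iy_{ji},\qquad C_j=\mu\sum_{l=j}^{J+1}\alpha_l\le\frac{\mu\alpha_j}{1-q}.$$

Let $\mathcal K$ be the compact convex set of pairs $(y,z)$, with $z\in\mathbb R^d$, satisfying

$$0\le y_{ji}\le2C_jb_j^{-1/2},\qquad\sum_{l\ge j}S_l\le C_j\quad(j\le J+1),\qquad|z|+\sum_lS_l\le C_1.$$

Define $V(x)=\mu|x|^2/2+U(x)$, where

$$U(x)=\max_{(y,z)\in\mathcal K}\Big\{\Big\langle z-\sum_{j,i}y_{ji}u_{ji},\,x\Big\rangle+\Big(1+\frac\mu\ell\Big)\sum_j\alpha_jS_j-\frac{|y|^2}{2\ell}-|z|-\frac{|z|^2}{2\ell'}\Big\}. \tag{4.8}$$

The maximizer is unique, and its $z$ is a nonnegative multiple of $x$. Hence $f=-\nabla V=-\mu x-z+\sum y_{ji}u_{ji}$ has the form (4.2). The constraints give the required coefficient bounds, including $y_*\le\mu\alpha$.

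Suppose $|u_*|\le1$. The objective in (4.8) is 1-strongly concave in $(y/\sqrt\ell,z/\sqrt{\ell'})$. The linear map coupling this variable to $x$ has squared norm at most $\ell+\ell'$. So $U$ is convex, with $(L-\mu)$-Lipschitz gradient.

At $x=\theta$, consider the feasible point $z=0$, $y_{ji}=\mu\alpha_jb_j^{-1/2}$. The objective is separable. The vector $z$ and each $y_{ji}$ with $j\le J$ are at their unconstrained maxima. The derivative in $y_*$ is $\alpha(1-|u_*|^2)\ge0$, and $y_*$ is at its upper bound. This point is therefore the maximizer, and $f(\theta)=0$. This proves (B1).

Now assume the hypothesis of (B3), and suppose that the maximizer has $y_{li}>0$ for some $l>j$. Put $b=\max_jb_j$. We exhibit a feasible direction that increases the objective.

First, decrease $y_{li}$ by $t\sqrt{b_l}$ and add $tx/|x|$ to $z$. This is feasible for small $t>0$. The derivative in $t$ is at least

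$$(1-\delta\sqrt b)|x|-1-C_1/\ell'-(1+\mu/\ell)\alpha_1.$$

If $\delta\sqrt b\le1/2$, it is positive whenever $|x|$ exceeds a number $R$ independent of $m$ and $\delta$.

Next, let $|x|\le R$. Since $S_j\le C_j$, one of the vectors of link $j$ with a small inner product has coefficient $y_{ji'}\le C_j/((1-\vartheta)\sqrt{b_j})$. This is strictly below its upper bound. Decrease $y_{li}$ by $t\sqrt{b_l}$ and increase $y_{ji'}$ by $t\sqrt{b_j}$. No tail sum of the $S$'s increases, so the move is feasible. The derivative is at least

$$\frac{\alpha_j}\ell\Big[(\ell+\mu)(1-q)-\frac{\mu}{(1-\vartheta)(1-q)}\Big]-2\delta\sqrt b\,R.$$

By (4.7), this is positive for small $\delta$. Either case contradicts maximality, and (B3) follows. ∎

*Proof of the lower estimate in Theorem* 2.1. Enlarge $s_*$ so that $\lfloor\log(\vartheta b_j)\rfloor\ge2(1-2\eta)s_j$ for $j\le J$, and $\Gamma(s)\le(1+\eta)\varphi(s)$ for $s\ge s_*$. For $\mathcal C_\varphi$, the latter is possible because $\varphi(s+2)\le(1+2/s)\varphi(s)$ and $\varphi\to\infty$. Lemmas 4.1 and 4.2 give

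$$T(\varepsilon,P)\ge(1-6\eta)\frac WP+2(1-2\eta)\sum_{j=1}^{J+1}s_j-K.$$

Moreover,

$$\int_{s_j}^{s_{j+1}}\psi(s)\,ds\le\frac{s_{j+1}\Gamma(s_j)}{\varphi(s_j)}\le(1+\eta)s_{j+1}.$$

The intervals $[1,s_1]$ and $[s_{J+1},k]$ have bounded length, so they contribute at most $K\psi(k)$ to $D$. This is $o(D)$, since $D\ge k\psi(k/2)\ge k\psi(k)/2$. Hence $T(\varepsilon,P)\ge(1-O(\eta))(W/P+D)$ for small $\varepsilon$, uniformly in $P$. ∎

## 5. Further Discussions

Theorem 2.1 determines how far the linear speedup found in [2] extends in the present model.

**Corollary 5.1.** *Consider either class, and let $P=P(\varepsilon)$ as $\varepsilon\to0$. The speedup $T(\varepsilon,1)/T(\varepsilon,P)$ is asymptotic to $P$ if and only if $PD/W\to0$. In terms of the real time $T=T(\varepsilon,P)$, this condition is*

$$\log P=o(\sqrt T)\ \text{ for }\mathcal G,\qquad\qquad\log P=o(T)\ \text{ for }\mathcal C_\varphi\text{ with }\varphi(s)=\gamma s.$$

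*Proof.* We have $T(\varepsilon,1)\sim W$ and $k\le KD$, so the first assertion follows from (2.2). If $PD/W\to0$, then $D=o(T)$ and $\log P\le2k+K$. If $PD/W$ is bounded away from zero along a sequence, then $T=O(D)$ and $\log P\ge(2-o(1))k$ along it. Finally, $D$ has order $k^2$ and $k$ in the two cases. ∎

The term $W/P$ is a worst case quantity. For $\mathcal C_\varphi$, the multirate pipe line also leads to the efficient linear expansion of [18] for each individual problem.

**Proposition 5.2.** *Consider $\mathcal C_\varphi$. For each $\eta>0$ and all small $\varepsilon$, there are an integer $N\in[\varepsilon^{-2},(1+\eta)\varepsilon^{-2}]$ and a procedure taking time at most $(1+\eta)((r+1)N/P+D)+Kk$, such that for every problem of the class*

$$\|X-\theta+F^{-1}\bar\xi\|_2\le\eta\varepsilon.$$

*Here $\bar\xi$ is the mean of the errors in the $N$ measurements of its final stage.*

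*Proof.* Let $Z_0$ be the output of Lemma 3.1. Run $Z_{j+1}=Z_j+\lambda\bar Y_B(Z_j)$ for $0\le j<J$, with $B=\lceil\varepsilon^{-2}/J\rceil$. Put $N=BJ$ and $X=J^{-1}\sum_{j<J}Z_j$. Contraction and (3.2) give $\|Z_j-\theta\|_4\le K\sqrt J\varepsilon$, with $K$ independent of $J$. Writing $e(x)=f(x)-F(x-\theta)$, we have

$$F(X-\theta)+\bar\xi=\frac{Z_J-Z_0}{\lambda J}-\frac1J\sum_{j<J}e(Z_j).$$

The first term on the right has $L^2$ norm at most $K\varepsilon/\sqrt J$. By (A1) and (A3),

$$|e(x)|\le H2^{-\varphi(k/2)}|x-\theta|+2L\varepsilon^{-1/2}|x-\theta|^2.$$

So the second term is $o(\varepsilon)$ in $L^2$ for fixed $J$. Since $|F^{-1}|\le1/\mu$, a large constant $J$ gives the error bound. The time bound follows from (3.1). ∎

Under (A1), (A2) and a uniform form of (1.1), enough processors thus turn $N$ measurements into an estimate with nearly the efficient error in real time $O(\log N)$, whatever the dimension.

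Some questions remain. For Hölder moduli, we have found the order of the serial term but not its constant. The lower estimate uses a dimension that grows as $\varepsilon\to0$, and it makes no assertion for fixed $d$. Timetables that depend on the data, and the mixing errors allowed in [2], are not covered.

## Appendix

*Proof of Lemma* 3.1 *for $\mathcal G$.* Put $a=a_*/(1+\eta)$. Choose $L_1>L$ so close to $L$ that $\chi=\sqrt{\mu/L_1}$ and $q=1-\chi$ satisfy $q<2^{-a}$. Let $\beta=(1-\chi)/(1+\chi)$ and $N_n=\lceil4^{an}\rceil$. Starting from $x_0=z_0=0$, run the triple momentum recursion [8] in the form

$$y_n=\beta x_n+(1-\beta)z_n,\qquad x_{n+1}=y_n+\frac{\bar Y}{L_1},\qquad z_{n+1}=qz_n+\chi\Big(y_n+\frac{\bar Y}\mu\Big),$$

with the same batch $\bar Y=\bar Y_{N_n}(y_n)$ in both places.

For the analysis, translate so that $\theta=0$ and $V(0)=0$. The function $U=V-\mu|\cdot|^2/2$ is convex and nonnegative, with $(L-\mu)$-Lipschitz gradient. Put $\ell=L_1-\mu$ and

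$$\tilde U(v)=\max_w\big\{U(v+w)-\ell|w|^2/2\big\}.$$

This function is convex and nonnegative, and $\tilde U(0)=0$. It equals $\Psi^*(\ell v)-\ell|v|^2/2$, where $\Psi^*$ is the conjugate of the $(L_1-L)$-strongly convex function $\Psi=\ell|\cdot|^2/2-U$. Hence its gradient is $K$-Lipschitz. Define

$$v_n=\frac{x_n}{1-\chi^2},\qquad\Lambda_n=\tilde U(v_n)+\frac{\mu|z_n|^2}{1-\chi^2}.$$

Consider first a step without noise, and let $g=\nabla U(y_n)$. Then $v_{n+1}=y_n-g/\ell$ and $z_{n+1}=qz_n-\chi g/\mu$. The maximum defining $\tilde U(v_{n+1})$ is attained at $w=g/\ell$, so $\nabla\tilde U(v_{n+1})=g$. Since $q^2v_n=\beta x_n$, convexity gives

$$\tilde U(v_{n+1})\le\tilde U(q^2v_n)+\langle g,v_{n+1}-q^2v_n\rangle\le q^2\tilde U(v_n)+(1-\beta)\langle g,z_n\rangle-\frac{|g|^2}\ell.$$

Direct expansion gives

$$\frac{\mu|z_{n+1}|^2}{1-\chi^2}=q^2\frac{\mu|z_n|^2}{1-\chi^2}-(1-\beta)\langle g,z_n\rangle+\frac{|g|^2}\ell.$$

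Adding, we obtain $\Lambda_{n+1}\le q^2\Lambda_n$.

The noise perturbs $(v_{n+1},z_{n+1})$ by a vector with conditional mean zero and mean square at most $K/N_n$. Therefore $E\Lambda_{n+1}\le q^2E\Lambda_n+K4^{-an}$. Since $\Lambda_0\le K$ and $q<2^{-a}$, it follows that $E|z_n-\theta|^2\le K4^{-an}$.

Output $z_{n_*}$, where $n_*=\lfloor(k-M)/a\rfloor$. The work is at most $K4^{-M}\varepsilon^{-2}$, with $K$ independent of $M$. A large constant $M$ makes it at most $\eta\varepsilon^{-2}$, and the error is then at most $K\varepsilon$. The span is at most

$$\sum_{n<n_*}(2an+K)\le k^2/a+Kk\le(1+\eta)D+Kk.\qquad∎$$

*Proof of* (4.5). We may assume $m>2^T$. Fix all random variables other than $u$. List in time order the points measured by the ancestors of $x$, followed by $x$ itself. There are $N\le2^T$ of them.

Apply the Gram–Schmidt process to their components in the copy containing $u$. When a component gives no new direction, insert a new orthogonal unit vector by a fixed rule. This produces orthonormal vectors $e_1,\dots,e_N$, where $e_i$ is a function of $\langle u,e_l\rangle$, $l<i$.

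By induction, given these numbers, the component of $u$ orthogonal to $e_1,\dots,e_{i-1}$ is rotation invariant in that subspace. Hence $(\langle u,e_i\rangle)_{i\le N}$ has the law of the first $N$ coordinates of $u$, and its mean square length is at most $N/m$. Since $\langle u,x\rangle^2\le|x|^2\sum_i\langle u,e_i\rangle^2$, Markov's inequality gives (4.5). ∎
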